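\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\e{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\def\dist{\operatorname{dist}}
\def\PN{(P^N_{\gamma,\delta})}
\def\Sing{\mathcal{S}}
\def\Times{\mathcal{T}}
\def\Reach{\mathcal{R}}
\def\Nb{\mathcal{N}}

\title{Optimal Control of Sweeping Processes through Changes of Topology: A Convergent Exponential Penalty Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponential penalty method for the optimal control of sweeping processes is known to converge when the gradients of the active constraints are positively linearly independent at all times. For a moving set this condition is not generic, since it forbids any change of topology. We treat compact moving sets given by finitely many $C^2$ inequalities for which the condition fails only at nondegenerate points. Nondegeneracy holds after almost every affine perturbation of the constraints. Components of the set may then appear, vanish, split or merge, and trajectories may branch or cease to exist. An example, stable under perturbation, shows that the known method can converge to a wrong value. We modify it by adding the penalty potential to the cost and by enlarging the velocity set by a small ball. Assume that the dynamics and the cost are Lipschitz, that the velocity sets are compact and convex, and that the radius of the ball tends to zero slowly enough. For a feasible problem, we prove that the computed values converge with a H\"older error estimate and that the computed trajectories converge, along subsequences, to optimal ones. For an infeasible problem the values tend to infinity. Neither modification can be omitted in general, and the H\"older exponent necessarily depends on the data.
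\end{abstract}

\section{Introduction}

We study the numerical solution of the Mayer problem
\[
(P)\colon\quad \text{Minimize } g(x(T))\quad\text{subject to}\quad
(D)\ \begin{cases}\dot x(t)\in f(x(t),u(t))-N_{C(t)}(x(t))\ \text{ a.e.},\\ x(0)=x_0.\end{cases}
\]
The control $u\colon[0,T]\to U$ is measurable, the state $x\colon[0,T]\to\R^n$ is absolutely continuous, and $N_{C(t)}$ is the Clarke normal cone to
\[
C(t):=\{x\in\R^n:\psi_i(t,x)\le0,\ i=1,\dots,r\}.
\]
Pairs $(x,u)$ that satisfy $(D)$ on all of $[0,T]$ are called \emph{admissible}.

The inclusion $(D)$ is a controlled form of Moreau's sweeping process \cite{moreau}. De Pinho, Ferreira and Smirnov \cite{pinho} replaced its normal cone by the gradient of $\sum_ie^{\gamma\psi_i}$, and in \cite{pinhonum} they turned this into a numerical method for a fixed smooth convex set. Nour and Zeidan removed convexity \cite{nz1} and then smoothness \cite{nz2}. Recently Nour \cite{nour} allowed the set to move, by showing that the geometric constants of the analysis can be chosen independently of time. His argument rests on the existence of $\eta>0$ such that
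\begin{equation}\label{cq}
\Big\|\sum_i\lambda_i\nabla_x\psi_i(t,x)\Big\|>2\eta
\end{equation}
for all $t$ and all convex combinations of active gradients. The authors of \cite{bernicot} and \cite{cao} study other discretizations, for uniformly prox-regular sets.

For a fixed set, \eqref{cq} is a generic condition. For a moving set it is not. With smooth data it makes the sets $C(t)$ homeomorphic to one another \cite{guddat}. It therefore fails when two obstacles meet, when a passage closes or when a component disappears, and no small perturbation of the data restores it. Near such a time $t_*$ the speed of a trajectory can be of order $|t-t_*|^{-1/2}$, and its multipliers of order $|t-t_*|^{-1}$. The latter is not integrable, so the Gronwall argument behind the convergence proofs breaks down. One control may indeed generate several trajectories, or none.

Without prox-regularity, existence theorems are available for Lipschitz moving sets \cite{benabdellah,colombo} and for semialgebraic ones \cite{tame}. The catching-up algorithm is also known to converge, along a subsequence, to some solution; see \cite{garrido} for subsmooth sets. Optimal control requires more, because the scheme must be able to follow the \emph{best} solution and must not create better ones. We know of no result of this kind for the exponential penalty method when the topology changes.

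This paper gives such a result, with an error estimate. We assume that the constraints are $C^2$, that the sets $C(t)$ are uniformly bounded, and that \eqref{cq} fails only at \emph{nondegenerate} points (Definition \ref{nondeg}). The last property is generic. On $f$, $U$ and $g$ we make the usual Lipschitz, compactness and convexity assumptions, and we need neither controllability nor uniqueness. The method of \cite{nour} has two defects in this setting. A penalized trajectory can rest at a critical point of the penalty outside $C(t)$, which may lower the value. It can also miss the optimal branch, which may raise it. We remove the first defect by using $\sum_ie^{\gamma\psi_i}$ as a running cost, and the second by an additional control of small size $\delta$. For a feasible problem, Theorem \ref{main} bounds the error by $K\delta^\beta$ when $\delta$ is small and $\delta\ge(h+\ln\gamma/\gamma)^\beta$. Here $h$ is the step of the controls, and $K,\beta>0$ depend on the data.

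The proof is based on the following observation. Near a reachable point where \eqref{cq} fails, the manifold on which all the constraints involved are active absorbs the trajectories. After a change of time, the motion on this manifold is an ordinary differential equation with a hyperbolic equilibrium, whatever the control and whatever the angles of the corner. Shadowing then takes the place of the Gronwall argument.

Several ingredients are borrowed. Our nondegenerate points are among the singularities of types 4 and 5 of Jongen, Jonker and Twilt \cite{jjt} in parametric optimization. The differential inequality for the penalty and the averaging of controls follow \cite{pinho,pinhonum,nz2}. Lemma \ref{shadow} is a form of the classical shadowing lemma \cite{palmer}. Enlarging the velocity set so that no solution is lost is a familiar device in viability theory \cite{saintpierre}.

Section \ref{hyp} fixes the notation and the hypotheses. Section \ref{result} states the method and the theorem, and Section \ref{examples} gives two examples. The proofs are in Section \ref{proofs}, and Section \ref{conclusions} lists what remains open.

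\section{Basic Notations and Definitions--Hypotheses}\label{hyp}

\subsection{Basic Notations and Definitions}

We write $B_\rho$ and $\bar B_\rho$ for the open and closed Euclidean balls of radius $\rho$ centered at the origin, and $a^+:=\max\{a,0\}$. We set $\psi:=\max_i\psi_i$ and $I(t,x):=\{i:\psi_i(t,x)=0\}$. The unit simplex of $\R^r$ is denoted by $\Lambda$.

A point $(t_*,x_*)$ with $t_*\in[0,T]$ and $x_*\in C(t_*)$ is \emph{singular} if some $\lambda^*\in\Lambda$ supported in $I(t_*,x_*)$ satisfies $\sum_i\lambda_i^*\nabla_x\psi_i(t_*,x_*)=0$. We then call $t_*$ a \emph{singular time}.

\begin{definition}\label{nondeg}
Let $(t_*,x_*)$ be singular, and put $I:=I(t_*,x_*)$ and $L:=\sum_i\lambda_i^*\psi_i$. Let $W$ be the span of the vectors $a_i:=\nabla_x\psi_i(t_*,x_*)$, $i\in I$, and let $V:=W^\perp$. The point is \emph{nondegenerate} if $0<t_*<T$ and
\begin{enumerate}[(a)]
\item $\dim W=|I|-1$, and $\lambda_i^*>0$ for all $i\in I$;
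\item $\sigma:=\partial_tL(t_*,x_*)\ne0$;
\item the restriction $Q$ of the quadratic form $\nabla_x^2L(t_*,x_*)$ to $V$ is nondegenerate.
\end{enumerate}
\end{definition}

By (a), $\lambda^*$ is unique. Condition (c) is void if $V=\{0\}$. The sign of $\sigma$ and the signature of $Q$ are arbitrary.

\subsection{Hypotheses}

\begin{enumerate}[label=\textbf{H\arabic*}:]
\item $f\colon\R^n\times U\to\R^n$ is continuous, bounded by $M$, and $M$-Lipschitz in $x$.
\item $U\subset\R^m$ is nonempty and compact, and each set $f(x,U)$ is convex.
\item The $\psi_i$ are of class $C^2$ on $\R\times\R^n$, $x_0\in C(0)$, and there is $R$ such that $C(t)\subset B_R$ for all $t\in[0,T]$. Every singular point is nondegenerate.
\item $g$ is Lipschitz on $\bar B_R$.
\end{enumerate}

We put $\Omega:=[0,T]\times\bar B_R$. Hypothesis (H3) asks for more smoothness than \cite{nour}, where the $\psi_i$ are Lipschitz in $t$ and $C^{1,1}$ in $x$. It contains neither \eqref{cq} nor any connectedness assumption. Its last requirement is generic in the following sense.

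\begin{proposition}\label{generic}
Let $\psi_1,\dots,\psi_r$ be of class $C^2$.
\begin{enumerate}[(i)]
\item For almost every $(a,b)\in\R^n\times\R^r$, all singular points of the constraints $\psi_i(t,x)-\<a,x\>-b_i$ are nondegenerate.
\item If the singular points in $\Omega$ are nondegenerate, then they are finite in number, and both properties persist under small perturbations in $C^2(\Omega)$.
\end{enumerate}
\end{proposition}

\section{Main Result--Numerical Algorithm}\label{result}

For $\gamma\ge3$, $N\in\mathbb N$ and $\delta\in[0,1]$, set
\[
F_\gamma(t,x):=\sum_{i=1}^re^{\gamma\psi_i(t,x)},\qquad h:=\frac TN,\qquad \e:=h+\frac{\ln\gamma}{\gamma}.
\]
A \emph{penalized arc} is a solution, with values in $\bar B_R$, of
\begin{equation}\label{pen}
\dot x=f(x,u)+w-\nabla_xF_\gamma(t,x),\qquad x(0)=x_0,
\end{equation}
where $u(t)\in U$ and $w(t)\in\bar B_\delta$ are measurable. The approximating problem is
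\[
\PN\colon\quad\text{Minimize } g(x(T))+\int_0^TF_\gamma(t,x(t))\,dt
\]
over the penalized arcs on $[0,T]$ whose controls $(u,w)$ are constant on each interval $[(j-1)h,jh)$. These controls form a compact subset of $(U\times\bar B_\delta)^N$. If this subset is nonempty the minimum is attained, and otherwise we set $\min\PN=+\infty$. With $\delta=0$ and without the integral, this is the scheme of \cite{nour}, except that we do not move a boundary initial point into the interior.

\begin{theorem}\label{main}
Assume \textup{(H1)--(H4)}. There exist $\beta\in(0,\frac12]$, $\delta_0\in(0,1)$ and $K>0$, depending only on the data of $(P)$, with the following properties.
\begin{enumerate}[(i)]
\item If $(P)$ has an admissible pair, then it has an optimal one, and
\[
-K\delta^\beta\le\min\PN-\min(P)\le K\delta\qquad\text{whenever }\ \e^\beta\le\delta\le\delta_0.
\]
\item In the same case, let $(\gamma_k,N_k,\delta_k)$ satisfy $\e_k^\beta\le\delta_k\to0$, and let $\hat x_k$ be optimal for the corresponding problems. Then every subsequence of $(\hat x_k)$ has a further subsequence that converges uniformly to an optimal trajectory of $(P)$.
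\item If $(P)$ has no admissible pair, then $\min\PN\ge\gamma/K-K$ whenever $\e+\delta\le\delta_0$.
\end{enumerate}
\end{theorem}

The choice $\delta=\e^\beta$ gives an algebraic rate of convergence. The following choice is slower, but it requires no knowledge of $\beta$ or of the singular points.

\medskip
\noindent\textbf{Algorithm.} Fix any sequences $\gamma_k\to\infty$ and $N_k\to\infty$ with $\e_k<1/3$. At step $k$:
\begin{enumerate}[1.]
\item set $\delta_k:=1/|\ln\e_k|$;
\item solve the finite-dimensional problem $(P^{N_k}_{\gamma_k,\delta_k})$;
\item return its value and an optimal arc $\hat x_k$.
\end{enumerate}

\begin{remark}\label{scope}
If some optimal trajectory meets no singular point, the control $w$ is not needed: for $\delta=0$ and small $\e$ the error is at most $K\e^\beta$. As in \cite{nour}, the theorem concerns exact solutions of \eqref{pen} and global minimizers. Unlike \cite[Theorem 3.1]{nour}, it makes no claim about the result of applying the computed control to $(D)$, since a control no longer determines a trajectory.
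\end{remark}

\section{Examples}\label{examples}

Both examples are treated analytically. In each of them \eqref{cq} fails at exactly one point, so they lie outside the hypotheses of \cite{nour}.

\begin{example}[A closing door]
Let $n=2$, $T=\frac32$, $x_0=0$, $f(x,u)=u$, $U=\bar B_1$, $g(x)=\|x\|^2$, and
\[
\psi_{1,2}(t,x)=1-x_1^2-\big(x_2\mp(2-t)\big)^2,\qquad\psi_3(t,x)=\|x\|^2-16.
\]
Two circular obstacles touch at the origin at time $1$ and overlap afterwards. This is the only singular point. It is nondegenerate, with $\lambda^*=(\frac12,\frac12,0)$, $\sigma=2$ and $Q=-2$.

Since $\frac12(\psi_1+\psi_2)=1-(2-t)^2-\|x\|^2$, we have $g\ge\frac34$ on $C(T)$. The control $u=0$ generates two trajectories that rest at the origin until time $1$ and then follow $(\pm\sqrt{1-(2-t)^2},0)$. Hence $\min(P)=\frac34$.

By symmetry $\nabla_xF_\gamma(t,0)=0$, so $x\equiv0$ is a penalized arc. Without the running cost, the computed value is therefore $0$ for all $\gamma$, $N$ and $\delta$. Now replace $U$ by $\{0\}$, which leaves $\min(P)$ unchanged. For $\delta=0$ the only penalized arc is $x\equiv0$, and its running cost tends to $+\infty$. Thus neither modification can be omitted.
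\end{example}

\begin{example}[A set that splits]
Let $n=2$, $r=1$, $T=\frac54$, $0<\alpha<\frac12$, let $R$ be large, and let
\[
\psi(t,x)=t-2+(1-x_1^2)^2+2\alpha x_2^2.
\]
The only singular point is $t_*=1$, $x_*=0$, and it is nondegenerate. For $t>1$ the line $x_1=0$ separates $C(t)$ into two components.

(a) \emph{The failure of the unmodified method is stable.} Take $f(x,u)=(u,0)$, $U=[-\frac12,\frac12]$, $x_0=0$ and $g(x)=x_1^2$. Then $\min(P)\ge1-\sqrt3/2$. The controls $u\equiv\pm\frac12$ give the trajectories $(\pm t/2,0)$, along which $\psi<0$. The corresponding penalized arcs, with $w=0$, converge to them. For large $\gamma$ the ball $\bar B_R$ is invariant under \eqref{pen}, and by the intermediate value theorem some constant control gives $x_1(T)=0$. The unmodified method therefore returns the value $0$. The argument survives small perturbations of $\psi$ and $x_0$. It also applies to any other regularization whose endpoint depends continuously on the control and which approximates these two trajectories.

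(b) \emph{Optimal trajectories may have to cross the singular point.} Keep $f$ and $U$, and take $x_0=(0,(8\alpha)^{-1/2})$ and $g(x)=x_2$. Every trajectory satisfies $\dot x_2=-4\alpha\xi x_2$ with a multiplier $\xi\ge0$, so $x_2\ge0$. If the singular point is avoided, then $\xi$ is bounded (Lemma \ref{exact}) and $x_2(T)>0$. For $u=0$ the state is swept along the $x_2$-axis to the singular point, and it can leave along $x_1^2=1-\sqrt{2-t}$, $x_2=0$. Hence $\min(P)=0$, and every optimal trajectory meets the singular point.

(c) \emph{The exponent depends on the data.} Keep this $x_0$, and take $f=0$ and $g(x)=-x_2$. Every trajectory has $x_1=0$ on $[0,1]$, hence $x_2=0$ on $[1,T]$, so $\min(P)=0$. Let $\delta\ge1/\gamma$ be small and take $w\equiv(\delta,0)$. With $\xi=\gamma F_\gamma$, the penalized arc satisfies
\[
\dot x_1=4\xi x_1(1-x_1^2)+\delta,\qquad\dot x_2=-4\alpha\xi x_2.
\]
We have $\psi\le-\frac14$ for $t\le\frac12$, and also after $x_1^2$ has reached $\frac12$. In between, $x_1\ge\delta/2$ and $\frac d{dt}\ln x_1\ge2\xi$. Thus $\int_0^T\xi\,dt\le\frac12\ln(2/\delta)+T\gamma e^{-\gamma/4}$. It follows that $x_2(T)\ge c\,\delta^{2\alpha}$ for some $c>0$, while the running cost is at most $\ln\gamma/\gamma=o(\delta^{2\alpha})$. So $\min\PN\le-\frac c2\delta^{2\alpha}$, and Theorem \ref{main}(i) can hold only with $\beta\le2\alpha$.
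\end{example}

\section{Proof of the Main Result}\label{proofs}

The letters $K$ and $c$ denote positive constants that depend only on the data and may change from line to line. ``Small'' means below a threshold of the same kind. We assume throughout that $\e$ is small. In particular $\gamma$ is large, and $\psi>2\e$ on $[0,T]\times\partial B_R$.

\subsection{Preparatory Results}

For a nonempty index set $I$, define
\[
\Theta_I(t,x,\lambda):=\Big(\sum_{i\in I}\lambda_i\nabla_x\psi_i(t,x),\ (\psi_i(t,x))_{i\in I}\Big),\qquad\lambda\in\R^I,\quad\sum_{i\in I}\lambda_i=1.
\]
This is a $C^1$ map between affine spaces of dimension $n+|I|$.

\begin{lemma}\label{jacobian}
A singular point with $0<t_*<T$, and with $\lambda_i^*>0$ on $I=I(t_*,x_*)$, is nondegenerate if and only if $D\Theta_I(t_*,x_*,\lambda^*)$ is invertible.
\end{lemma}

\begin{proof}
The kernel consists of the vectors $(t',x',\lambda')$ such that $\sum\lambda_i'=0$ and
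\[
t'\partial_t\nabla_xL+\nabla_x^2L\,x'+\sum_{i\in I}\lambda_i'a_i=0,\qquad t'\partial_t\psi_i+\<a_i,x'\>=0\quad(i\in I).
\]
Assume (a)--(c). Summing the last equations with weights $\lambda_i^*$ gives $\sigma t'=0$, so $t'=0$ and $x'\in V$. Projecting the first equation on $V$ gives $x'=0$. Then $\lambda'$ is a multiple of $\lambda^*$ with zero sum, so $\lambda'=0$.

Conversely, let the derivative be invertible. Taking $t'=0$ and $x'=0$ shows that the $a_i$ are affinely independent, which gives (a). If $\sigma=0$, then $(0,\lambda^*)$ is orthogonal to the range, so (b) holds. Finally, let $x'\in V$ satisfy $\nabla_x^2L\,x'\in W$. Write $\nabla_x^2L\,x'=-\sum\lambda_i'a_i$, and add a multiple of $\lambda^*$ to $\lambda'$ to make its sum zero. Then $(0,x',\lambda')$ is in the kernel, so $x'=0$. This gives (c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{generic}]
(i) Write $\Theta_I=(\Theta',\Theta'')$ and put $H_I:=(\Theta',\Theta''-\<\Theta',x\>\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. Let $\Theta_I^{a,b}$ be the map associated with the perturbed constraints. Then $H_I-(a,b_I)$ is obtained from $\Theta_I^{a,b}$ by the invertible linear map $(\theta',\theta'')\mapsto(\theta',\theta''-\<\theta',x\>\mathbf 1)$. So the two maps have the same zeros, and their derivatives have the same rank there. By Sard's theorem, almost every $(a,b_I)$ is a regular value of $H_I$. The images under $H_I$ of the hyperplanes $\{t=0\}$, $\{t=T\}$ and $\{\lambda_i=0\}$ are null sets as well. Since there are finitely many $I$, Lemma \ref{jacobian} gives (i).

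(ii) Let $\psi_i^k\to\psi_i$ in $C^2(\Omega)$, and let $(t_k,x_k)\in\Omega$ be singular for the $\psi_i^k$, with multiplier $\lambda^k$. Along a subsequence, $(t_k,x_k,\lambda^k)$ converges to a singular point $(t_*,x_*)$ and its multiplier $\lambda^*$. For large $k$, the active set at $(t_k,x_k)$ is contained in $I(t_*,x_*)$ by continuity. It contains $I(t_*,x_*)$ because $\lambda_i^k>0$ on that set. By Lemma \ref{jacobian}, $(t_k,x_k)$ is nondegenerate for large $k$, which proves persistence. If $\psi_i^k=\psi_i$, the inverse function theorem gives $(t_k,x_k)=(t_*,x_*)$ for large $k$, which proves finiteness.
\end{proof}

From now on (H1)--(H4) hold. Let $\Sing$ and $\Times$ be the finite sets of singular points and singular times, and put
\[
d(t,x):=\min\Big\{1,\min_{(t_*,x_*)\in\Sing}\big(|t-t_*|^{1/2}+\|x-x_*\|\big)\Big\},\qquad\omega(t):=\min\{1,\dist(t,\Times)\}.
\]
The function $d$ is $1$-Lipschitz in $x$, and $d^2\ge\omega$. The next inequality replaces \eqref{cq}.

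\begin{lemma}\label{gradient}
There is $c_0>0$ such that, for all $(t,x)\in\Omega$ and $\lambda\in\Lambda$,
\begin{equation}\label{key}
\Big\|\sum_i\lambda_i\nabla_x\psi_i(t,x)\Big\|^2+\sum_i\lambda_i|\psi_i(t,x)|+\psi^+(t,x)\ge c_0\,d(t,x)^2.
\end{equation}
Moreover, if $c_0\omega(t)\ge10\e$ and $\psi(t,x)\le2\e$, then $C(t)$ contains a point within $2\sqrt\e$ of $x$.
\end{lemma}

\begin{proof}
The left side $E$ of \eqref{key} vanishes only at the finitely many triples $(t_*,x_*,\lambda^*)$. By compactness it suffices to argue near one of them. There, $|\psi_i|\le KE$ for $i\in I$, and $\lambda_i\le KE$ for $i\notin I$. If $\lambda'$ is the normalized restriction of $\lambda$ to $I$, then $\|\Theta_I(t,x,\lambda')\|\le K\sqrt E$. By Lemma \ref{jacobian} and the inverse function theorem, $|t-t_*|+\|x-x_*\|\le K\sqrt E$. Since $|L(t,x)|\le KE$ and
\[
L(t,x)=\sigma(t-t_*)+O(|t-t_*|^2+\|x-x_*\|^2),
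\]
we also get $|t-t_*|\le KE$. This proves \eqref{key}.

For the last assertion, let $x'$ minimize $\psi^+(t,\cdot)+\sqrt\e\,\|\cdot-x\|$ over $\bar B_R$. Then $\psi(t,x')\le2\e$, $x'\in B_R$ and $\|x'-x\|\le2\sqrt\e$. Suppose that $\psi(t,x')>0$. Then some convex combination of the gradients of the maximal $\psi_i$ at $x'$ has norm at most $\sqrt\e$. By \eqref{key}, $5\e\ge c_0\omega(t)$, a contradiction.
\end{proof}

A \emph{solution with input $v$} is an absolutely continuous arc, on a subinterval of $[0,T]$, that satisfies $x(t)\in C(t)$ and $\dot x\in v-N_{C(t)}(x)$ a.e. Inputs are always measurable and bounded by $M+1$. A \emph{trajectory} is a solution with input $f(x,u)$ for some control $u$. At nonsingular points the normal cone is generated by the active gradients \cite[Theorem 6.14]{rw}. So a solution satisfies, a.e. and with measurable multipliers,
\begin{equation}\label{mult}
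\dot x=v-\sum_i\xi_i\nabla_x\psi_i(t,x),\qquad\xi_i\ge0,\qquad\xi_i\psi_i(t,x)=0.
\end{equation}
Let $\Reach(t)$ be the set of endpoints of the trajectories on $[0,t]$ that start at $x_0$, and let $\Reach\subset\Omega$ be its graph.

We use the following local existence fact. \emph{Suppose that the constraints and their $x$-gradients are Lipschitz near a feasible nonsingular point $(t_1,x_1)$. Suppose also that the perturbation is bounded, measurable in $t$ and Lipschitz in $x$. Then the sweeping process has a solution that starts from $x_1$ at time $t_1$ and is defined on an interval of positive length.} Indeed, intersect the sets with a small closed ball centered at $x_1$. For $t$ near $t_1$, the enlarged system of constraints satisfies \eqref{cq} on its feasible set. It therefore defines uniformly prox-regular sets \cite{adly} that move in a Lipschitz way, and for such sets existence is proved in \cite{edmond}. For a short time the solution does not reach the boundary of the ball.

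\begin{lemma}\label{exact}
\begin{enumerate}[(i)]
\item Every solution satisfies $\sum_i\xi_i\le K/d(t,x)^2$ and $\|\dot x\|\le K/d(t,x)$ a.e. In particular its length over $[t,t']$ is at most $K|t'-t|^{1/2}$.
\item A trajectory can be continued, with any control, until it reaches time $T$ or a singular point.
\item Let $x$ be continuous on $[t_1,t_2]$. If $x$ is a uniform limit of trajectories on every compact subinterval of $(t_1,t_2)\setminus\Times$, then $x$ is a trajectory on $[t_1,t_2]$.
\item The set $\Reach$ is compact.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For a.e.\ $t$, the derivative of $\psi_i(t,x(t))$ vanishes for each active $i$. Suppose that $\xi:=\sum_i\xi_i>0$, and put $\lambda_i:=\xi_i/\xi$ and $\nu:=\sum_i\lambda_i\nabla_x\psi_i$. Then
\begin{equation}\label{identity}
\xi\|\nu\|^2=\sum_i\lambda_i\partial_t\psi_i+\<\nu,v\>\le K.
\end{equation}
By \eqref{key}, $\|\nu\|^2\ge c_0d^2$, which gives both bounds. The length estimate follows from $d\ge\omega^{1/2}$.

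(ii) This follows from (i) and local existence.

(iii) On each such subinterval the multipliers are bounded by a constant $K'$. So the approximating trajectories solve
\[
\dot x\in f(x,U)-\Big\{\sum_{i\in I(t,x)}\xi_i\nabla_x\psi_i(t,x):0\le\xi_i\le K'\Big\}.
\]
The right side has a closed graph and compact convex values. By the convergence theorem for differential inclusions and Filippov's selection lemma \cite{aubin}, $x$ is a trajectory on the subinterval. Since $\|\dot x\|\le K\omega^{-1/2}$ and this bound is integrable, $x$ is absolutely continuous on $[t_1,t_2]$.

(iv) Combine (i), (iii) and the Arzel\`a--Ascoli theorem.
\end{proof}

We turn to penalized arcs. Along such an arc, put
\[
\phi(t):=\tfrac1\gamma\ln F_\gamma(t,x(t)),\quad\xi_i:=\gamma e^{\gamma\psi_i},\quad\xi:=\sum_i\xi_i=\gamma e^{\gamma\phi},\quad\lambda_i:=\frac{\xi_i}\xi,\quad\nu:=\sum_i\lambda_i\nabla_x\psi_i.
\]
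Then $\nabla_xF_\gamma=\xi\nu$, $\psi\le\phi$ and $\phi(0)\le\e$. Let $M_0>0$ bound all the functions $|\partial_t\psi_i|+(M+1)\|\nabla_x\psi_i\|$ on $\Omega$. By the chain rule,
\begin{equation}\label{phidot}
\dot\phi\le M_0-\xi\|\nu\|^2.
\end{equation}
We call the arc \emph{almost feasible} if $\phi\le2\e$ on its interval of definition. Below, $\rho$ denotes a number such that
\begin{equation}\label{rho}
0<\rho\le\tfrac12,\qquad c_0\rho^2\ge10\e.
\end{equation}

\begin{lemma}\label{arcs}
Let $x$ be a penalized arc.
\begin{enumerate}[(i)]
\item If $r+\gamma M_0\int F_\gamma\,dt\le\gamma^2$, or if $d(t,x(t))\ge\rho$ throughout, then $x$ is almost feasible.
\item If $x$ is almost feasible and $d(t,x(t))\ge\rho$ on an interval $J$, then $\int_J\xi\,dt\le K\ln(1/\rho)$.
\item If $x$ is almost feasible, then $\|x(t)-x(t')\|\le K(|t-t'|+\e)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\xi\ge1$ and $\phi\le2\e$ at some time. Then $|\phi|\le2\e$. Since $\psi_i=\phi+\gamma^{-1}\ln\lambda_i$, we get $\sum_i\lambda_i|\psi_i|\le2\e+\gamma^{-1}\ln r\le3\e$. By \eqref{key} and \eqref{rho},
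\begin{equation}\label{nu}
\|\nu\|^2\ge c_0d^2-5\e\ge\tfrac12c_0d^2\qquad\text{when }\xi\ge1,\ \phi\le2\e\text{ and }d\ge\rho.
\end{equation}

(i) By \eqref{phidot}, $\frac d{dt}F_\gamma\le\gamma M_0F_\gamma$ along the arc. Under the first assumption this gives $F_\gamma\le\gamma^2$, so $\phi\le2\e$. Under the second, whenever $0\le\phi\le2\e$ we have $\xi\ge\gamma$, and \eqref{nu} gives $\dot\phi\le M_0-5\ln\gamma<0$. Hence $\phi$ never exceeds $\e$.

(ii) Let $\bar\phi:=\max\{\phi,-\gamma^{-1}\ln\gamma\}$. Then $|\bar\phi|\le2\e$, $\bar\phi=\phi$ where $\xi>1$, and $\bar\phi'=0$ a.e.\ where $\xi\le1$. So for a suitable constant $M_1$, the function $\vartheta:=M_1-\bar\phi'$ satisfies $\vartheta\ge\xi\|\nu\|^2\ge0$ a.e. By \eqref{nu},
\begin{equation}\label{theta}
\xi\le1+K\vartheta/d^2\quad\text{and}\quad\|\dot x\|\le K+K\vartheta/\rho\qquad\text{where }d\ge\rho.
\end{equation}
On $J$ we have $d^2\ge\omega_\rho:=\max\{\omega,\rho^2\}$. The maximum and the total variation of $1/\omega_\rho$ are at most $K\rho^{-2}$, and its integral is at most $K\ln(1/\rho)$. Integration by parts gives
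\[
\int_J\frac{\vartheta}{\omega_\rho}\,dt\le K\ln(1/\rho)+K\e\rho^{-2}\le K\ln(1/\rho).
\]

(iii) Take $\rho:=(10(|t-t'|+\e)/c_0)^{1/2}$. We may assume that $\rho\le\frac12$. Consider the balls $x_*+B_\rho$ with $(t_*,x_*)\in\Sing$. By \eqref{theta}, the part of the arc between the times $t$ and $t'$ that lies outside these balls has length at most $K(|t-t'|+\e)/\rho\le K\rho$. Projecting the arc on the line through $x(t)$ and $x(t')$, we obtain $\|x(t)-x(t')\|\le K\rho+2\rho|\Sing|$.
\end{proof}

We next describe the motion near a singular point, which we translate to $(0,0)$. We use the notation of Definition \ref{nondeg} and write $x=y+z$, where $y=\pi_Vx$ and $z=\pi_Wx$ are the orthogonal projections.

By (a) and (b), the derivative of $(t,z)\mapsto(\psi_i(t,z))_{i\in I}$ at the origin is invertible. So near the origin the space-time gradients of these functions are linearly independent, and their common zero set is a $C^2$ graph over $V$:
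\[
\Sigma=\{(\tau(y),X(y))\},\qquad X(y)=y+\zeta(y),\quad\zeta(y)\in W.
\]
The functions $\tau$ and $\zeta$ vanish at $0$ together with their first derivatives. Differentiating $L(\tau(y),X(y))=0$ twice shows that $A:=\nabla^2\tau(0)=-Q/\sigma$, which is symmetric and invertible. Put
\[
G:=DX^\top DX,\qquad\Pi:=G^{-1}DX^\top,\qquad p:=G^{-1}\nabla\tau,\qquad\ell:=\<\nabla\tau,p\>,
\]
\[
Y(y,v):=\big(1-\<\nabla\tau(y),\Pi(y)v\>\big)\,p(y)+\ell(y)\,\Pi(y)v.
\]
The field $Y$ is $C^1$. For small $y$,
\begin{equation}\label{Y}
c\|y\|^2\le\ell(y)\le K\|y\|^2,\qquad\<\nabla\tau,Y\>=\ell,\qquad Y(0,v)=0,\qquad D_yY(0,v)=A.
\end{equation}

\begin{lemma}\label{local}
There is a neighborhood $\Nb$ of the origin in which $d(t,x)=|t|^{1/2}+\|x\|$, the constraints outside $I$ are inactive, and the following statements hold.
\begin{enumerate}[(i)]
\item If $x\in C(t)$, then $\sigma(t-\tau(y))\le0$, with equality exactly on $\Sigma$.
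\item At a.e.\ time at which a solution is off $\Sigma$,
\[
\|\dot x\|\le K,\qquad\|\dot y-\pi_Vv\|\le K(|t|+\|x\|),\qquad\tfrac d{dt}\big(t-\tau(y)\big)\ge\tfrac12.
\]
\item At a.e.\ time at which a solution is on $\Sigma$, we have $\ell(y)\dot y=Y(y,v)$. Conversely, if $\sigma>0$, $y\ne0$ and $\|v\|\le M+1$, then
\[
DX(y)\,Y(y,v)/\ell(y)\in v-N_{C(\tau(y))}(X(y)).
\]
\item If the origin belongs to $\Reach$, then $\sigma>0$. If $\sigma>0$, a solution that meets $\Sigma$ remains on $\Sigma$ as long as it stays in $\Nb$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $i\in I$, write $\psi_i(t,x)=\bar b_i(t-\tau(y))+\<\bar a_i,z-\zeta(y)\>$. Here $(\bar b_i,\bar a_i)\in\R\times W$ is a mean of derivatives of $\psi_i$, and so it is close to $(\partial_t\psi_i(0,0),a_i)$. By (a), the $a_i$ are the vertices of a simplex that contains $0$ in its interior relative to $W$. Hence there are $\bar\lambda_i>0$, close to $\lambda_i^*$, with $\sum\bar\lambda_i\bar a_i=0$. Then $\sum\bar\lambda_i\psi_i(t,x)=\bar\sigma\,(t-\tau(y))$ with $\bar\sigma$ close to $\sigma$, and (i) follows.

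(ii) Off $\Sigma$, the active indices form a proper subset of $I$. By (a), every proper subfamily of the $a_i$ is linearly independent. So $\|\nu\|\ge c$ in \eqref{identity}, and the multipliers are bounded. The three estimates follow from \eqref{mult}, since $\|\pi_V\nabla_x\psi_i\|\le K(|t|+\|x\|)$ and $\nabla\tau(0)=0$.

(iii) Differentiating $\psi_i(\tau(y),X(y))=0$ gives $DX^\top\nabla_x\psi_i=-\partial_t\psi_i\,\nabla\tau$. At a.e.\ time on $\Sigma$ we have $y\ne0$, $\dot x=DX\dot y$ and $\<\nabla\tau,\dot y\>=1$. Apply $\Pi$ to \eqref{mult} and put $\mu:=\sum\xi_i\partial_t\psi_i$. We obtain
\begin{equation}\label{mu}
\dot y=\Pi v+\mu p,\qquad\mu=\big(1-\<\nabla\tau,\Pi v\>\big)/\ell,
\end{equation}
which is the first assertion.

Now let $y\ne0$ and $v$ be given. Define $\mu$ and $\dot y$ by \eqref{mu}, and put $\dot x:=DX\dot y$. Then $\mu\nabla\tau+DX^\top(v-\dot x)=0$, which means that $(\mu,v-\dot x)$ is orthogonal to $\Sigma$. So there are unique real numbers $\xi_i$ such that
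\begin{equation}\label{normal}
(\mu,v-\dot x)=\sum_{i\in I}\xi_i\,(\partial_t\psi_i,\nabla_x\psi_i).
\end{equation}
For small $y$ we have $\mu\ge c\|y\|^{-2}$ and $\|v-\dot x\|\le K\|y\|^{-1}$. Divide \eqref{normal} by $\mu$ and let $y\to0$. The left side tends to $(1,0)$, so $\xi_i/\mu\to\lambda_i^*/\sigma$, uniformly in $v$. If $\Nb$ is small, all the $\xi_i$ therefore have the sign of $\sigma$. This proves the converse.

(iv) Let $\sigma<0$. On $\Sigma$, the multipliers of a solution satisfy \eqref{normal} a.e., so they would be negative. Hence a solution is off $\Sigma$ at a.e.\ time. By (i) and (ii), $t-\tau(y)$ is nonnegative and strictly increasing along it, so the solution cannot arrive at the origin. Since singular times differ from the initial time, the origin is not in $\Reach$.

Let $\sigma>0$. Then $t-\tau(y)$ is nonpositive, and its derivative is positive a.e.\ where it is negative. Once it vanishes, it therefore stays zero.
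\end{proof}

In the time $s$ defined by $dt=\ell(y)\,ds$, a trajectory on $\Sigma$ solves
\begin{equation}\label{fast}
y'=Y\big(y,f(X(y),u(s))\big)=:Ay+Z(s,y).
\end{equation}
Let $2a$ be the smallest modulus of an eigenvalue of $A$. We have $Z(s,0)=0$ and $\|D_vY\|\le K\|y\|^2$. By \eqref{Y}, there is $\varrho>0$ such that $Z(s,\cdot)$ is $\frac a4$-Lipschitz on $\bar B_{2\varrho}$, for every control. We also require that $(\tau(y),X(y))\in\Nb$ for $\|y\|\le2\varrho$, and that $[-\varrho,\varrho]\times\bar B_\varrho\subset\Nb$.

A nonzero solution of \eqref{fast} in $\bar B_{2\varrho}$ never vanishes, and $t=\tau(y(s))$ increases along it at the rate $\ell(y)$. If $\sigma>0$, Lemma \ref{local}(iii) shows that $X(y)$, as a function of $t$, is a trajectory on every compact time interval on which it is defined.

\begin{lemma}\label{shadow}
Let $J$ be an interval, possibly unbounded, with $0$ in its interior. Let $y_0\colon J\to\bar B_\varrho$ solve \eqref{fast} for $s<0$ and for $s>0$, with a jump $j:=y_0(0+)-y_0(0-)$ of norm at most $\varrho/2$. Then \eqref{fast}, with the same control, has a solution $y_0+\eta$ on $J$ such that $\|\eta(s)\|\le2\|j\|e^{-a|s|}$.
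\end{lemma}

\begin{proof}
Let $\pi_-$ and $\pi_+$ be the projections on the negative and positive eigenspaces of $A$. Put $\Gamma(s):=e^{sA}\pi_-$ for $s>0$ and $\Gamma(s):=-e^{sA}\pi_+$ for $s<0$. Then $\|\Gamma(s)\|\le e^{-2a|s|}$, and the jump of $\Gamma$ at $0$ is the identity. It suffices to solve
\[
\eta(s)=-\Gamma(s)j+\int_J\Gamma(s-s')\big[Z(s',y_0+\eta)-Z(s',y_0)\big]\,ds'.
\]
We have $\int_\R e^{-2a|s-s'|}e^{-a|s'|}ds'\le\frac2ae^{-a|s|}$. So, for the norm $\sup_se^{a|s|}\|\eta(s)\|$, the right side is a contraction with ratio $\frac12$ of the ball of radius $2\|j\|$ into itself.
\end{proof}

Finally, we fix $t_0>0$ such that $2t_0$ is smaller than the distance between any two points of $\Times\cup\{0,T\}$. Using Lemma \ref{exact}(i), we take it so small that the following holds in the coordinates of each singular point. A solution on a subinterval of $[-t_0,t_0]$ that meets $\bar B_{\varrho/2}$ stays in $\bar B_\varrho$, and its graph stays in $\Nb$.

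\subsection{Key Results}

The first result says that passing at distance $\rho$ from the singular points amplifies errors by at most a power of $1/\rho$.

\begin{proposition}\label{compare}
There is $\kappa\ge1$ with the following property. Let $\rho$ satisfy \eqref{rho}. Let $x$ be an almost feasible arc with controls $(u,w)$, and let $\bar x$ be a solution with input $\bar v$. Suppose that $d\ge\rho$ along both on $[t_1,t_2]$, and put $q(t):=\int_{t_1}^t(f(\bar x,u)+w-\bar v)\,dt'$. Then, on $[t_1,t_2]$,
\[
\|x-\bar x\|\le\rho^{-\kappa}\big(\|x(t_1)-\bar x(t_1)\|^2+\e+\|q\|_\infty\big)^{1/2}.
\]
\end{proposition}

\begin{proof}
Let $\bar\xi_i$ be the multipliers of $\bar x$, and let $\bar\xi$ be their sum. By Taylor's formula and \eqref{mult},
\begin{align*}
\bar\xi_i\<\nabla_x\psi_i(t,\bar x),x-\bar x\>&\le\bar\xi_i\big(2\e+K\|x-\bar x\|^2\big),\\
-\xi_i\<\nabla_x\psi_i(t,x),x-\bar x\>&\le-\xi_i\psi_i(t,x)+K\xi_i\|x-\bar x\|^2.
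\end{align*}
Moreover, $-\xi_i\psi_i(t,x)=\gamma^{-1}\xi_i(\ln\gamma-\ln\xi_i)\le(\xi_i+1)\e$. The function $E:=x-\bar x-q$ satisfies
\[
\dot E=f(x,u)-f(\bar x,u)-\sum_i\xi_i\nabla_x\psi_i(t,x)+\sum_i\bar\xi_i\nabla_x\psi_i(t,\bar x).
\]
Since $\|q\|_\infty\le K$, it follows that
\[
\tfrac d{dt}\|E\|^2\le K(1+\xi+\bar\xi)\big(\|E\|^2+\e+\|q\|_\infty\big).
\]
By Lemmas \ref{exact}(i) and \ref{arcs}(ii), the integral of $1+\xi+\bar\xi$ over $[t_1,t_2]$ is at most $K\ln(1/\rho)$. Gronwall's lemma gives the result. Constant factors are absorbed in $\rho^{-\kappa}$ because $\rho\le\frac12$.
\end{proof}

\begin{corollary}\label{track}
Let $\Delta\ge\e+\delta$ be small, and put $\rho:=\Delta^{1/(2\kappa+4)}$. Let $x$ be an almost feasible arc with $d\ge2\rho$ on $[t_1,t_2]$, and let $x_1\in C(t_1)$ satisfy $\|x_1-x(t_1)\|\le2\sqrt\Delta$. Then there is a trajectory on $[t_1,t_2]$ that starts at $x_1$ and stays within $\rho$ of $x$.
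\end{corollary}

\begin{proof}
Use the control $u$ of $x$, so that $\|q\|_\infty\le T\delta$. As long as the trajectory is within $\rho$ of $x$, it satisfies $d\ge\rho$ and can be continued. During that time Proposition \ref{compare} bounds the distance by $K\rho^{-\kappa}\sqrt\Delta=K\rho^2<\rho$.
\end{proof}

The next result shows that a small additional control lets the state go around the singular points and still leave along the prescribed branches.

\begin{proposition}\label{detour}
Let $(\bar x,\bar u)$ be admissible. There are $k\ge1$ and $\delta_1>0$ such that, for $0<\delta\le\delta_1$, there is a solution $\tilde x$ on $[0,T]$ with input $f(\tilde x,\tilde u)+\tilde w$, where $\tilde u(t)\in U$ and $\|\tilde w(t)\|\le\delta$, and
\[
\tilde x(0)=x_0,\qquad\tilde x(T)=\bar x(T),\qquad d(t,\tilde x(t))\ge\delta^k\ \text{ on }[0,T].
\]
\end{proposition}

\begin{proof}
In this proof the constants may depend on $(\bar x,\bar u)$. It suffices to modify $\bar x$ near each singular point that it meets. Translate such a point to the origin. By Lemma \ref{local}(iv), $\sigma>0$ and $\bar x$ lies on $\Sigma$ during $[0,t_0]$. For the same reason, one of the following two cases occurs.

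\smallskip
\emph{Case 1: $\bar x$ lies on $\Sigma$ during $[-t_1,t_1]$ for some $t_1\in(0,t_0]$.}
On this interval $|t|=|\tau(\bar y)|\le K\|\bar y\|^2$, and $\|\bar y\|^2\le K|t|$ by Lemma \ref{exact}(i). Hence $c|t|\le\ell(\bar y)\le K|t|$. In the time $s$, the two halves of $\bar y$ therefore become solutions $y_-$ on $[0,\infty)$ and $y_+$ on $(-\infty,0]$ of \eqref{fast}, with
\[
y_\pm(0)=\bar y(\pm t_1),\qquad\|y_\pm(s)\|\le Ke^{-c|s|}.
\]
For large $S$, put $y_0(s):=y_-(s+S)$ on $[-S,0)$ and $y_0(s):=y_+(s-S)$ on $(0,S]$. Concatenate the two controls in the same way to obtain $\tilde u$. The jump of $y_0$ has norm at most $Ke^{-cS}$, so Lemma \ref{shadow} provides a correction $\eta$.

Let $\chi(s):=\min\{1,S-|s|\}$ and $\tilde y:=y_0+\chi\eta$. This function is continuous, $\tilde y(\pm S)=\bar y(\pm t_1)$, and
\[
\tilde y'=Y\big(\tilde y,f(X(\tilde y),\tilde u)\big)+b(s).
\]
The error $b$ vanishes for $|s|\le S-1$. On the two remaining unit intervals, $\|b\|\le Ke^{-cS}$ and $\|\tilde y\|\ge c$, with constants independent of $S$. Between these intervals $\|\tilde y'\|\le K\|\tilde y\|$, so $\|\tilde y\|\ge ce^{-KS}$ throughout.

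The function $t=\tau(\tilde y(s))$ has derivative $\ell(\tilde y)+\<\nabla\tau,b\>\ge\ell(\tilde y)/2$. It is thus a bi-Lipschitz map from $[-S,S]$ onto $[-t_1,t_1]$. In this time, $\tilde x:=X(\tilde y)$ lies on $\Sigma$ and satisfies
\[
\dot{\tilde x}=DX(\tilde y)\,Y\big(\tilde y,f(\tilde x,\tilde u)\big)/\ell(\tilde y)+\tilde w,\qquad\|\tilde w\|\le Ke^{-cS}.
\]
By Lemma \ref{local}(iii), it is a solution with input $f(\tilde x,\tilde u)+\tilde w$. Take $S$ to be a sufficiently large multiple of $\ln(1/\delta)$. Then $\|\tilde w\|\le\delta$, and $d\ge\|\tilde y\|\ge\delta^k$ for some $k$.

\smallskip
\emph{Case 2: $\bar x$ is off $\Sigma$ during $[-t_0,0)$.}
Let $\theta>0$ be small and put $\bar v:=f(\bar x,\bar u)$. We modify $\bar x$ on $[-\theta,\theta^4]$. By Lemma \ref{local}(ii), $\|\bar x\|\le K\theta$ on $[-\theta,0]$, and
\[
\Big\|\bar y(-\theta)+\int_{-\theta}^0\pi_V\bar v\,dt\Big\|\le K\theta^2.
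\]
As in Case 1, $c\theta^2\le\|\bar y(\theta^4)\|\le K\theta^2$. So there is a constant vector $b\in V$ with $\|b\|\le K\theta$ such that
\[
\tilde y(t):=\bar y(-\theta)+\int_{-\theta}^t(\pi_V\bar v+b)\,dt'
\]
satisfies $\tilde y(\theta^4)=\bar y(\theta^4)$. This function is $K$-Lipschitz, and $\|\tilde y\|\le K\theta$. Hence $t-\tau(\tilde y(t))$ is strictly increasing. It vanishes at $\theta^4$, so it is negative before.

Now solve in $W$, starting from $\bar z(-\theta)$, the sweeping process with input $\pi_W\bar v$ and constraints $\psi_i(t,\tilde y(t)+z)\le0$, $i\in I$:
\[
\dot z=\pi_W\bar v-\sum_{i\in I}\xi_i\,\pi_W\nabla_x\psi_i(t,\tilde y+z).
\]
For $t<\theta^4$ the point $(t,\tilde y+z)$ is off $\Sigma$. So only a proper subset of $I$ is active, and the corresponding projected gradients are uniformly linearly independent. Local existence applies, and the computation that gave \eqref{identity} bounds the $\xi_i$ and $\dot z$ by $K$. Thus $z$ exists up to time $\theta^4$, and $\|z\|\le K\theta$. At that time Lemma \ref{local}(i) forces $\tilde x:=\tilde y+z$ to lie on $\Sigma$, so $\tilde x(\theta^4)=\bar x(\theta^4)$.

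The arc $\tilde x$ is a solution with input $f(\tilde x,\bar u)+\tilde w$, where
\[
\tilde w=b+\sum_{i\in I}\xi_i\,\pi_V\nabla_x\psi_i(t,\tilde x)+f(\bar x,\bar u)-f(\tilde x,\bar u),\qquad\|\tilde w\|\le K\theta.
\]
For $|t|\le\theta^4$ we have $\|\tilde y(t)\|\ge c\theta^2-K\theta^4$, and for the other times $|t|^{1/2}\ge\theta^2$. So $d\ge c\theta^2$. It remains to take $\theta$ to be a small multiple of $\delta$.
\end{proof}

In the other direction, almost feasible arcs end near the true reachable set. This holds even if they leave a singular point along a branch that their own control would not produce in $(D)$.

\begin{proposition}\label{lower}
There is $\beta_1>0$ with the following property. If $\e+\delta$ is small and $x$ is an almost feasible arc on $[0,T]$, then $\Reach(T)\ne\emptyset$ and
\[
\dist(x(T),\Reach(T))\le K(\e+\delta)^{\beta_1}.
\]
\end{proposition}

\begin{proof}
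Divide $[0,T]$ at the points $t_*+t_0$, $t_*\in\Times$, and let $[T',T'']$ be one of the resulting intervals. Let $\Delta\ge\e+\delta$ be small, and put $\rho:=\Delta^{1/(2\kappa+4)}$. We claim that
\begin{equation}\label{step}
\dist(x(T'),\Reach(T'))\le\Delta\quad\Longrightarrow\quad\dist(x(T''),\Reach(T''))\le K\rho.
\end{equation}
Starting from $\Delta=\e+\delta$ and applying \eqref{step} to each interval in turn, we obtain the proposition with $\beta_1=(2\kappa+4)^{-|\Times|-1}$.

If $d\ge2\rho$ along $x$ on $[T',T'']$, then \eqref{step} follows from Corollary \ref{track}. Otherwise, let $t_1\in[T',T'']$ be the first time at which $d=2\rho$. Translate the singular point that realizes this distance to the origin. Then $T''=t_0$, $|t_1|\le4\rho^2$ and $\|x(t_1)\|\le2\rho$.

\smallskip
\emph{Step 1: the singular point is reachable.} By Corollary \ref{track} on $[T',t_1]$, the origin is within $K\rho$ of $\Reach$. Since $\Reach$ is closed and $\Sing$ is finite, the points of $\Sing\setminus\Reach$ are at a positive distance from $\Reach$. As $\rho$ is small, the origin belongs to $\Reach$. In particular $\sigma>0$.

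\smallskip
\emph{Step 2: after the singular point, $x$ follows a trajectory on $\Sigma$.} Put $t_2:=4\rho^2$. By Lemma \ref{arcs}(iii), $\|x(t_2)\|\le K\rho$. On $[t_2,t_0]$ we have $\omega\ge4\rho^2$, hence $d\ge2\rho$. Lemma \ref{gradient} gives a point of $C(t_2)$ within $2\sqrt\e$ of $x(t_2)$. Corollary \ref{track} then gives a trajectory $\bar x$ on $[t_2,t_0]$ within $\rho$ of $x$. By the choice of $t_0$, it stays in $\bar B_\varrho$ and its graph stays in $\Nb$.

We have $|t_2-\tau(\bar y(t_2))|\le K\rho^2$. By Lemma \ref{local}, $\bar x$ therefore reaches $\Sigma$ at a time $t_3\in[t_2,K\rho^2]$ and remains on it. Moreover $\|\bar y(t_3)\|\le K\rho$.

\smallskip
\emph{Step 3: $\bar x$ is close to a trajectory issuing from the singular point.} In the time $s$, the restriction of $\bar y$ to $[t_3,t_0]$ is a solution $y_0$ of \eqref{fast} on an interval $[0,S]$. Extend it by $0$ for $s<0$, with any constant control. The jump at $0$ has norm at most $K\rho$. Lemma \ref{shadow} gives a solution $y$ on $(-\infty,S]$ such that $y(s)\to0$ as $s\to-\infty$ and $\|y(S)-\bar y(t_0)\|\le K\rho$. This solution is nonzero, because $\|\bar y(t_0)\|\ge c\sqrt{t_0}$.

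Return to the time $t=\tau(y(s))$. By Lemma \ref{exact}(iii), $X(y)$ is a trajectory on $[0,t_0']$ that starts at the origin, where $t_0':=\tau(y(S))$ satisfies $|t_0'-t_0|\le K\rho$. By Step 1, it can be appended to a trajectory that starts at $x_0$. Near time $t_0$ there are no singular points, so trajectories have bounded speed and can be continued. Stopping or continuing this one at time $t_0$, we obtain a point of $\Reach(t_0)$ within $K\rho$ of $x(t_0)$. This proves \eqref{step}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

(i) If $(P)$ has an admissible pair, then $\Reach(T)$ is nonempty and compact. So there is an optimal pair $(\bar x,\bar u)$, which we fix. Let $k$ be given by Proposition \ref{detour}, and set
\[
\beta:=\min\Big\{\beta_1,\ \frac1{2k(\kappa+1)+1}\Big\}.
\]
Let $\e^\beta\le\delta$ with $\delta$ small. Take $(\tilde x,\tilde u,\tilde w)$ from Proposition \ref{detour}, and put $\rho:=\delta^k/2$. Then \eqref{rho} holds.

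On the mesh interval $[t_j,t_j+h)$, let $w$ be the mean of $\tilde w$. By (H2), there is a value $u\in U$ such that $f(\tilde x(t_j),u)$ is the mean of $f(\tilde x(t_j),\tilde u(\cdot))$ on this interval. For these piecewise constant controls, the function $q$ of Proposition \ref{compare}, formed with $\tilde x$ and its input, satisfies
\[
\|q\|_\infty\le2(M+1)h+2Mh\int_0^T\|\dot{\tilde x}\|\,dt\le Kh
\]
by Lemma \ref{exact}(i). Let $x$ be the corresponding solution of \eqref{pen}. As long as $\|x-\tilde x\|\le\rho$, it stays in $B_R$ and satisfies $d\ge\rho$, so it is almost feasible by Lemma \ref{arcs}(i). During that time Proposition \ref{compare} gives
\[
\|x-\tilde x\|\le K\rho^{-\kappa}\sqrt\e\le K\rho\sqrt\delta<\rho.
\]
Hence $x$ exists on $[0,T]$ and satisfies this bound there. By Lemma \ref{arcs}(ii) and \eqref{rho}, its running cost is $\gamma^{-1}\int_0^T\xi\,dt\le K\gamma^{-1}\ln(1/\rho)\le K\e$. Since $\tilde x(T)=\bar x(T)$, we conclude that
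\begin{equation}\label{upper}
\min\PN\le\min(P)+K\rho^{-\kappa}\sqrt\e\le\min(P)+K\delta.
\end{equation}

Now let $\hat x$ be optimal for $\PN$. By \eqref{upper}, its running cost is bounded by a constant. So it is almost feasible by Lemma \ref{arcs}(i), and Proposition \ref{lower} gives
\[
\min\PN\ge g(\hat x(T))\ge\min(P)-K(\e+\delta)^{\beta_1}\ge\min(P)-K\delta^\beta.
\]
If $\bar x$ meets no singular point, the same argument applies with $\delta=0$, $\tilde x=\bar x$ and a fixed $\rho$. The error is then at most $K\sqrt\e+K\e^{\beta_1}$, as stated in Remark \ref{scope}.

(ii) For large indices the arcs $\hat x_k$ are almost feasible. They are continuous and satisfy Lemma \ref{arcs}(iii) with $\e_k\to0$, so they are equicontinuous. Let $\hat x$ be the uniform limit of a subsequence. On a compact interval without singular times, Lemma \ref{gradient} and Corollary \ref{track} give trajectories whose uniform distance to $\hat x_k$ tends to $0$. By Lemma \ref{exact}(iii), $\hat x$ is a trajectory on $[0,T]$. It starts at $x_0$, and $g(\hat x(T))\le\min(P)$ by \eqref{upper}. So it is optimal.

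(iii) If $\Reach(T)=\emptyset$ and $\e+\delta$ is small, Proposition \ref{lower} shows that no penalized arc on $[0,T]$ is almost feasible. By Lemma \ref{arcs}(i), every such arc has running cost greater than $(\gamma^2-r)/(\gamma M_0)$. Since $g$ is bounded on $\bar B_R$, the assertion follows. \qed

\section{Conclusions}\label{conclusions}

For compact $C^2$ moving sets with nondegenerate singular points, the exponential penalty method does not need geometric constants that are uniform in time. Under (H1)--(H4), a running cost and a small enlargement of the velocity set make it converge through changes of topology, with a H\"older error estimate. The method does not have to locate the singular points.

We have not determined the best exponent in Theorem \ref{main}. Section \ref{examples} suggests that it depends on the ratios of the eigenvalues of the forms $Q$. Degenerate singular points, such as those of a passage that keeps zero width over an interval of time, are not covered. An error analysis that includes the numerical integration of \eqref{pen} also remains to be carried out.

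\begin{thebibliography}{99}

\bibitem{adly} Adly, S., Nacry, F., Thibault, L.: Preservation of prox-regularity of sets with applications to constrained optimization. SIAM J. Optim. 26, 448--473 (2016)

\bibitem{aubin} Aubin, J.-P., Cellina, A.: Differential Inclusions. Springer, Berlin (1984)

\bibitem{benabdellah} Benabdellah, H.: Existence of solutions to the nonconvex sweeping process. J. Differ. Equ. 164, 286--295 (2000)

\bibitem{bernicot} Bernicot, F., Venel, J.: Convergence order of a numerical scheme for sweeping process. arXiv:1009.2837

\bibitem{cao} Cao, T.H., Mordukhovich, B.S., Nguyen, T., Phung, T.: Optimal control of prox-regular sweeping processes with variable time. arXiv:2610.13327

\bibitem{colombo} Colombo, G., Goncharov, V.V.: The sweeping processes without convexity. Set-Valued Anal. 7, 357--374 (1999)

\bibitem{tame} Daniilidis, A., Drusvyatskiy, D.: Sweeping by a tame process. arXiv:1412.8581

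\bibitem{pinho} de Pinho, M.d.R., Ferreira, M.M.A., Smirnov, G.V.: Optimal control involving sweeping processes. Set-Valued Var. Anal. 27, 523--548 (2019)

\bibitem{pinhonum} de Pinho, M.d.R., Ferreira, M.M.A., Smirnov, G.V.: Optimal control with sweeping processes: numerical method. J. Optim. Theory Appl. 185, 845--858 (2020)

\bibitem{edmond} Edmond, J.F., Thibault, L.: Relaxation of an optimal control problem involving a perturbed sweeping process. Math. Program. 104, 347--373 (2005)

\bibitem{garrido} Garrido, J.G., Vilches, E.: Catching-up algorithm with approximate projections for Moreau's sweeping processes. arXiv:2308.08093

\bibitem{guddat} Guddat, J., Jongen, H.Th., R\"uckmann, J.: On stability and stationary points in nonlinear optimization. J. Austral. Math. Soc. Ser. B 28, 36--56 (1986)

\bibitem{jjt} Jongen, H.Th., Jonker, P., Twilt, F.: Critical sets in parametric optimization. Math. Program. 34, 333--353 (1986)

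\bibitem{moreau} Moreau, J.J.: Evolution problem associated with a moving convex set in a Hilbert space. J. Differ. Equ. 26, 347--374 (1977)

\bibitem{nour} Nour, C.: Optimal control of sweeping processes with nonsmooth moving sets: a numerical algorithm. arXiv:2606.04639

\bibitem{nz1} Nour, C., Zeidan, V.: Numerical solution for a controlled nonconvex sweeping process. IEEE Control Syst. Lett. 6, 1190--1195 (2022)

\bibitem{nz2} Nour, C., Zeidan, V.: Numerical method for a controlled sweeping process with nonsmooth sweeping set. J. Optim. Theory Appl. 203, 1385--1412 (2024)

\bibitem{palmer} Palmer, K.: Shadowing in Dynamical Systems: Theory and Applications. Kluwer, Dordrecht (2000)

\bibitem{rw} Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)

\bibitem{saintpierre} Saint-Pierre, P.: Approximation of the viability kernel. Appl. Math. Optim. 29, 187--209 (1994)

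\end{thebibliography}
\end{document}
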